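# A square-root law for cooperative tracking of irregular algal blooms of bounded perimeter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The front of an algal bloom is irregular and keeps changing. This paper determines, up to absolute constants, how accurately $n$ robots of speed $v$ can track it. The front may be any Jordan curve of length at most $L$ and diameter at least $L/16$ whose points move with speed at most $\varepsilon$. The robots are points, receive one initial image, and share exact measurements of their signed distances to the front. For $n\ge3$ and $v\ge2\varepsilon$, the least worst-case Hausdorff error of a deterministic protocol is of order

$$\frac{\varepsilon L}{v\sqrt{n\,\log\left(1+\min\{n,\,v/\varepsilon\}\right)}}.$$

Hence no protocol attains the order $\varepsilon L/(vn)$ suggested by equally spaced circumnavigation. When $v/\varepsilon$ exceeds an absolute constant, the optimal order is attained by robots that can only sense whether they are touching the front.

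## I. INTRODUCTION

Satellite images of a harmful algal bloom arrive rarely, so surface vehicles are needed to follow its front between images. Before deploying them, an operator must decide how many vehicles to use and how fast they should be.

There is a natural guess. If $n$ vehicles circulate at speed $v$, equally spaced on a front of length $L$, then each place is revisited after time $L/(vn)$. A front of speed $\varepsilon$ should therefore be known to within $\varepsilon L/(vn)$. We show that this guess is wrong for irregular fronts, whatever the protocol, and we find the correct order.

In [1], Fonseca, Wei, Johansson and Johansen fit a moving circle to signed distance measurements and spread the agents evenly around it. They leave open the tracking of shapes that are not well approximated by a circle, and the use of point concentration sensors. These two questions are our starting point. In [2], one agent circumnavigates a slowly drifting target using distances, but the target is a point. In [3], a team maintains a polygonal approximation of a slowly moving smooth boundary. In [4] and [5], unsteady level sets and deforming curves are treated under bounds on their derivatives. Here there is no bound on curvature. In [6], a moving boundary is predicted from point samples using a finite Fourier model. However, these works analyse particular methods and do not determine the best possible error.

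In [7] and [8], the travel needed to estimate a boundary is studied, and in [9] agents patrol a fence. In these problems the curve does not move. In [10], speed and approximation quality are traded off for a facility that follows moving clients, whose positions are known. We are not aware of earlier matching bounds for an unknown moving curve of bounded length.

Our contribution is such a pair of bounds, uniform in team size and speed for $n\ge3$ and $v\ge2\varepsilon$ (Theorem 1). The lower bound rests on the fact that a patch of roughness can travel along the front faster than the agents, although every point of the front moves slowly. The upper bound comes from a patrol organised on logarithmically many scales, which borrow agents from one another. We use three classical ingredients: the H-tree, the Poincaré–Miranda theorem [11], and Jones's travelling salesman theorem [12].

### A. Notations

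The Euclidean norm is $\|\cdot\|$, the closed disc of centre $z$ and radius $r$ is $B(z,r)$, and the area of $R$ is $|R|$. The Hausdorff distance is $d_H$. For a square or an interval $Q$, the concentric dilates by factors two and three are $2Q$ and $3Q$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### B. Problem Definition

The agents see the bloom once, in a satellite image. Afterwards they must keep a map of its whole front from their own measurements. We look for a protocol with a guaranteed map error, and for a proof that no protocol improves on it by more than a constant factor.

### C. Outline

Section II gives the model. Section III describes the estimator and the motion of the agents, and then states and proves the theorem. Section IV concludes.

## II. PROBLEM STATEMENT

We keep the single-integrator agents and the distance sensors of [1], and replace the circle by a general curve.

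**Definition 1 (Admissible bloom).** A bloom is a continuous map $\gamma:S^1\times[0,\infty)\to\mathbb R^2$ such that each $\gamma(\cdot,t)$ is injective. Its front is $\Gamma(t)=\gamma(S^1,t)$. It is *admissible* if, for all $\theta,t,t'$,

$$\operatorname{length}\Gamma(t)\le L,\qquad \operatorname{diam}\Gamma(t)\ge \frac L{16},\qquad \|\gamma(\theta,t)-\gamma(\theta,t')\|\le\varepsilon|t-t'|. \tag{1}$$

The diameter condition keeps the bloom from shrinking to a speck that a point sensor would miss.

The agents are points, which may coincide, with kinematics

$$\dot p_i=u_i,\qquad \|u_i\|\le v,\qquad i=1,\dots,n. \tag{2}$$

A *distance sensor* returns the signed distance $D_i^b(t)$ from $p_i(t)$ to $\Gamma(t)$, negative inside the bloom. A *contact sensor* only reports whether $p_i(t)\in\Gamma(t)$. If the front is the set where the concentration equals a threshold, a point concentration measurement provides a contact sensor. All readings are exact and are shared, so each agent can compute the common plan.

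**Definition 2 (Protocol).** A protocol assigns to each admissible bloom trajectories satisfying (2) and nonempty compact estimates $\hat\Gamma(t)$. It knows $L,\varepsilon,v,n$ and $\Gamma(0)$, and it chooses the initial positions. It is deterministic and causal in the following sense. Suppose a second bloom has the same initial front and gives the same readings on $[0,t]$ along the trajectories produced for the first. Then the trajectories and estimates for the two blooms agree on $[0,t]$.

**Problem 1.** Determine, up to absolute constants,

$$e^*=\inf_{\text{protocols}}\ \sup_{\text{admissible blooms}}\ \limsup_{t\to\infty}\ d_H\big(\hat\Gamma(t),\Gamma(t)\big),$$

and design a protocol that attains this order.

## III. MAIN RESULTS

Outside the statement of the theorem and the remarks, we measure length in units of $L$ and time in units of $L/\varepsilon$. The front then has length and speed at most $1$, and the agents have speed $s=v/\varepsilon$. Put

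$$\nu=\min\{n,s\},\qquad \ell=\log(1+\nu).$$

We will use the following fact.

**Covering fact.** Let $\Gamma$ be a closed curve of length at most $1$ and let $\tau\le1$. At most $C/\tau$ squares of a grid of side $\tau$ are at distance at most $20\tau$ from $\Gamma$. Their centres lie on a closed tour of length at most an absolute constant $C_1$.

Indeed, $\lceil1/\tau\rceil$ discs of radius $\tau$ cover $\Gamma$, which gives the count. For the tour, follow $\Gamma$ and make a detour of length at most $42\tau$ to each centre.

### A. The estimator

Fix $h\le1/200$. Divide the plane into closed grid squares of side $h$, called *pixels*, and divide time into *ticks* $[jh,(j+1)h]$. To *probe* the pixel with centre $z$, an agent runs, within one tick, along a closed path from $z$ that traverses the four segments

$$z+\big([-5h,5h]\times\{\pm2h\}\big),\qquad z+\big(\{\pm2h\}\times[-5h,5h]\big).$$

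There is such a path of length at most $64h$. The probe is *positive* if the agent touches the front during it.

At the end of each tick, $\hat\Gamma$ becomes the set of centres of that tick's positive probes. It is held fixed until the end of the next tick. To start, put $\hat\Gamma(t)=\Gamma(0)$ for $t<h$ and $\Gamma(t)=\Gamma(0)$ for $t<0$.

### B. The control protocol

We describe the protocol for $\nu\ge s_0$, where $s_0$ is a large absolute constant. The other ranges need only simple protocols, given in the proof.

*Scales.* Let $M=2^{10}$ and $A_1=\max\{4C_1,34\}$. An absolute constant $A_2\ge1$ will be fixed in the proof, and $s_0$ is chosen last. Define

$$m=\Big\lfloor\frac{\log\nu}{8\log M}\Big\rfloor,\qquad \tau_k=\frac{A_1}{sM^k}\quad(0\le k\le m),\qquad h_*=\frac{A_2}{s\sqrt{nm}}.$$

We have $M^m\le\nu^{1/8}$ and $m\le\log n$. Thus, for large $s_0$ and every $h\le2h_*$,

$$m\ge1,\qquad \tau_0\le\frac1{200},\qquad 16M^m\le s,\qquad 8mh\tau_0\le\tau_m^2. \tag{3}$$

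In particular $8mh\le\tau_m$. We can therefore choose $h\in[h_*,2h_*]$ so that $\tau_m/(mh)$ is an integer.

A pixel has *colour* $k\in\{1,\dots,m\}$ if its row index is congruent to $k$ modulo $m$. Level $k$ of the protocol is responsible for colour $k$ only.

*Active cells.* The *cells* of level $k$ are the closed grid squares of side $\tau_k$. Each cell of level $k-1$ is the parent of $M^2$ cells of level $k$.

The *slots* of level $k$ are the intervals $J=[j\tau_k,(j+1)\tau_k]$, $j\ge0$. We take $3J$ open on the right and write $t_J=(j-1)\tau_k$ for its left endpoint. For $k\ge1$, let $\hat J$ be the slot of level $k-1$ containing $J$.

A cell of level $k$ is *active for $J$* if its distance from $\hat\Gamma(t_J)$ is at most $3\tau_k$ and, when $k\ge1$, its parent is active for $\hat J$.

*Sectors and stations.* A slot of level $0$ is an *epoch*. For each epoch, take a shortest closed polygon through the centres of its active cells of level $0$. Cut it, from a fixed starting point, into $M^k$ half-open arcs of equal length. These are the *sectors* of level $k$.

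Attach each active cell of level $0$, with all its descendants, to one passage of the polygon through its centre. Each of these cells then belongs to exactly one sector of each level. For a sector $I$ and a slot $J$ in the epoch, let $N(I,J)$ be the number of cells of the level of $J$ that belong to $I$ and are active for $J$.

The initial points of the $M^m$ sectors of level $m$ are the *stations*. Three fleets serve the epochs in rotation. The fleet of epoch $J$ leaves at time $t_J$ and places $\lfloor n/(3M^m)\rfloor$ agents at each station for the period $2J$.

*Routes.* Let $I$ be a sector and $J$ a slot of the same level $k\ge1$ and the same epoch. The route of $(I,J)$ follows $I$. From the centre of each attached cell of level $0$, it makes one excursion to every active cell of level $k$ inside that cell. The excursion sweeps the rows of colour $k$ in alternating directions and probes all their pixels.

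By (3), an excursion has length at most

$$\frac{65\tau_k^2}{mh}+3\tau_0\le\frac{66\tau_k^2}{mh}.$$

Cut the route into pieces of length at most $sh$ without cutting any probe. As $s\ge128$, every piece except the last can have length at least $sh/2$. The number of pieces is then at most $\omega_kN(I,J)+g$, where

$$\omega_k=\frac{132\,\tau_k^2}{msh^2},\qquad g=\Big\lceil\frac{2C_1}{sh}\Big\rceil+1.$$

*Teams.* The pair $(I,J)$ receives a team of $\lfloor2\omega_kN(I,J)\rfloor$ *regular* agents and $g$ *auxiliary* agents. This is enough to fill the following posts.

- One agent is assigned to each piece of the route. It traverses the piece once in every tick of $J$, alternating direction.
- If $k<m$, then for each sector $I'\subset I$ of level $k+1$, a *reserve* of $\lfloor\omega_kN(I',J)\rfloor$ agents waits at the initial point of $I'$.

The team is borrowed for the period $3J$. It uses the first $\tau_k/2$ time units to reach its posts, holds them during $2J$, and uses the last $\tau_k/2$ time units to return. Members without a post stay where they are.

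The team is *light* if $k\ge2$ and

$$N(I,J)\le\frac{M^2}{6}N(I,\hat J). \tag{4}$$

Otherwise it is *heavy*. A light team borrows its regular agents from the reserve kept for $I$ by the parent team of slot $\hat J$. A heavy team borrows them as evenly as possible from the $M^{m-k}$ stations of $I$. Auxiliary agents always come from the first station of $I$.

Decisions at negative times depend only on $\Gamma(0)$. At time $0$ the agents are deployed where this schedule puts them.

### C. The optimal error

**Theorem 1.** *There are absolute constants $c,C,s_0>0$ with the following properties. Let*

$$\delta=\frac{\varepsilon L}{v\sqrt{n\log\left(1+\min\{n,v/\varepsilon\}\right)}}.$$

*(i) If $n\ge1$ and $v\ge s_0\varepsilon$, some protocol with contact sensors satisfies $d_H(\hat\Gamma(t),\Gamma(t))\le C\delta$ for every admissible bloom and all $t\ge0$.*

*(ii) If $n\ge3$ and $v\ge2\varepsilon$, some protocol with distance sensors satisfies the same bound.*

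*(iii) If $n\ge1$ and $v\ge2\varepsilon$, then for every protocol with distance or contact sensors there is an admissible bloom with*

$$\limsup_{t\to\infty}d_H\big(\hat\Gamma(t),\Gamma(t)\big)\ge c\delta.$$

*Consequently $c\delta\le e^*\le C\delta$ in the settings of both (i) and (ii).*

**Proof.** There are eight parts. Parts 1–3 analyse the protocol above, and Part 4 completes (i) and (ii). Parts 5–8 prove (iii).

**1) Probes detect the moving front.** We claim that if every pixel meeting $\Gamma(t_1)$ is probed in the tick ending at $t_1$, then

$$d_H\big(\hat\Gamma(t_1),\Gamma(t_1)\big)\le7h. \tag{5}$$

A probe stays within $6h$ of its centre, and the front moves at most $h$ in a tick. So the centre of a positive probe is within $7h$ of $\Gamma(t_1)$. It remains to show that the probe of a pixel meeting $\Gamma(t_1)$ is positive.

Put its centre at the origin. Since $\operatorname{diam}\Gamma(t_1)\ge1/16>8\sqrt2\,h$, some arc $\gamma([\theta_0,\theta_1],t_1)$ runs inside $[-4h,4h]^2$ from the pixel to the boundary of that square. By symmetry, assume that it ends on the top side.

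Let the agent traverse $[-5h,5h]\times\{2h\}$ during $[t',t'']$, and consider

$$F(\theta,t)=\gamma(\theta,t)-p(t)\qquad\text{on }[\theta_0,\theta_1]\times[t',t''].$$

The second coordinate of $F$ is negative at $\theta=\theta_0$ and positive at $\theta=\theta_1$. The arc stays in $[-5h,5h]^2$ throughout the tick. Hence the first coordinate of $F$ is nonnegative at one of the times $t',t''$ and nonpositive at the other.

The Poincaré–Miranda theorem [11] says that a continuous map from a rectangle to $\mathbb R^2$ with these signs on opposite sides has a zero. A zero of $F$ is a contact, so (5) follows.

**2) The schedule covers the front and respects the speed limit.** Let $\nu\ge s_0$. We prove (5) by induction over ticks. Suppose it holds at all multiples of $h$ up to $t_0$. Every fleet and team in use during $[t_0,t_0+h)$ was planned at such a time.

For their slots $J$, of level $k$, the inequality $7h\le\tau_k$ gives two facts.

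- **(a)** Every cell of level $k$ that meets $\Gamma(t)$ for some $t\in J$ is active for $J$. Its distance from $\hat\Gamma(t_J)$ is at most $2\tau_k+7h$, and the same argument applies to its ancestors.
- **(b)** Every cell active for $J$ is at distance at most $3\tau_k+7h+3\tau_k\le7\tau_k$ from $\Gamma(t)$, for all $t$ in the closure of $3J$.

By (b) and the covering fact, the polygon of an epoch has length at most $C_1$. This justifies the count of route pieces above.

The sources, posts and route of a team of level $k$ lie within $2\tau_0$ of its sector. By (3), their mutual distances are at most

$$C_1M^{-k}+4\tau_0\le \tfrac12A_1M^{-k}=\tfrac12s\tau_k.$$

So the team has time to go out and to return.

When a fleet leaves for a new epoch, (b) places its old and new stations in the convex hull of the $8\tau_0$-neighbourhood of the current front. The trip has length at most $1/2+16\tau_0\le s\tau_0/2$, so it also ends in time.

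Finally, $3J\subset2\hat J$. Thus every loan begins and ends while the lending reserve or station is in place.

Provided that no reserve or station runs out of agents, (a) shows that each pixel of colour $k$ meeting $\Gamma(t_0+h)$ is probed by a team of level $k$. Part 1 then gives (5) at time $t_0+h$.

**3) No reserve or station runs out.** Fix $t<t_0+h$ and one fleet. At each level, at most three slots satisfy $t\in3J$.

Since $\omega_{k-1}=M^2\omega_k$, condition (4) shows that a light team borrows at most $\omega_{k-1}N(I,\hat J)/3$ regular agents. At most three teams use a given reserve at once. Their total demand is an integer, so it is at most $\lfloor\omega_{k-1}N(I,\hat J)\rfloor$, the size of the reserve.

For the stations we use the following result.

> **Jones's theorem [12].** Let $\Gamma\subset\mathbb R^2$ be a rectifiable curve. For each square $Q$ of a dyadic grid, let $\beta(Q)\operatorname{side}(Q)$ be the width of the narrowest strip containing $\Gamma\cap3Q$, with $\beta(Q)=0$ if this set is empty. Then $\sum_Q\beta(Q)^2\operatorname{side}(Q)\le C\operatorname{length}\Gamma$.

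Call a cell $Q$ of level $k-1$ *crowded* if at least $M^2/12$ of its children are at distance at most $7\tau_k$ from $\Gamma(t)$. Each such child is contained in the $9\tau_k$-neighbourhood of $\Gamma(t)\cap3Q$. All these children therefore lie in a strip of width $(\beta(Q)+18/M)\tau_{k-1}$. Comparing areas inside $Q$ gives

$$\frac1{12}\le\sqrt2\Big(\beta(Q)+\frac{18}M\Big),$$

so $\beta(Q)\ge1/25$. As $M$ is a power of two, all cells belong to one dyadic grid. If $X_j$ is the number of crowded cells of level $j$, Jones's theorem yields

$$\sum_j\tau_jX_j\le C. \tag{6}$$

Consider a heavy team $(I,J)$ of level $k\ge2$ with $t\in3J$. Let $X(I)$ count the crowded cells of level $k-1$ that belong to $I$. By (b), a cell that is not crowded has fewer than $M^2/12$ children active for $J$. Every active child has an active parent, and (4) fails. Hence

$$N(I,J)\le M^2X(I)+\frac{M^2}{12}N(I,\hat J)\le M^2X(I)+\frac12N(I,J).$$

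Thus $N(I,J)\le2M^2X(I)$. At level $1$, the covering fact gives $\sum_I\tau_1N(I,J)\le C$ directly. Summing over sectors, slots and levels, and using (6), we obtain

$$\sum_{\substack{(I,J)\text{ heavy}\\ t\in3J}}\tau_k\,N(I,J)\le C_2. \tag{7}$$

Here $k$ is the level of the team, and $C_2$ is absolute and independent of $A_2$.

A heavy team takes at most $2\omega_kN(I,J)M^{k-m}+1$ regular agents from each of its stations, and

$$\omega_kM^k=\frac{132A_1\tau_k}{ms^2h^2}\le\frac{132A_1n}{A_2^2}\,\tau_k.$$

At most $3m$ teams borrow from a given station at time $t$. By (7), the number of agents it has lent is at most

$$\frac{264A_1C_2}{A_2^2}\cdot\frac n{M^m}+3m(g+1).$$

Fix $A_2$ so that the first term is at most $n/(12M^m)$. The second term is at most $Cm^{3/2}\sqrt n$. Since $M^m\le n^{1/8}$ and $m\le\log n$, it is also at most $n/(12M^m)$ when $s_0$ is large. The total is at most $n/(6M^m)\le\lfloor n/(3M^m)\rfloor$, as required.

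This closes the induction. Between updates the error grows by at most $h$, so it never exceeds $8h\le C/(s\sqrt{n\ell})$.

**4) Small teams and slow agents.** First let $s\ge s_0$ and $n<s_0$. It suffices to reach error $C/s$ with one agent.

In the tick starting at $t_0$, this agent probes every pixel at distance at most $8h$ from $\hat\Gamma(t_0)$. If (5) holds at $t_0$, these pixels include all those meeting $\Gamma(t_0+h)$, and each is at distance at most $15h$ from $\Gamma(t_0)$. By the covering fact, the whole trip has length at most an absolute constant $C_3$. This includes the probes and the transfer from the previous tick's last pixel.

Take $h=C_3/s$, which is at most $1/200$ for large $s_0$. The trip fits in one tick, so Part 1 gives error at most $8h$ by induction. This proves (i), and also (ii) for $s\ge s_0$.

Now let $2\le s<s_0$ and $n\ge3$. It suffices to reach error $C/\sqrt n$. The agents translate as a rigid formation with reference point $z$, where $z(0)\in\Gamma(0)$. Three of them sit at $z$, $z+(10,0)$ and $z+(0,10)$. The others are placed so that every point of $B(z,19)$ is within $r=C/\sqrt n$ of an agent.

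Let $x(t)=\gamma(\theta_0,t)$ for a fixed $\theta_0$, and let $r_0,r_1,r_2$ be the absolute readings of the first three agents. Define

$$\hat x=z+\tfrac1{20}\big(r_0^2-r_1^2+100,\ \ r_0^2-r_2^2+100\big).$$

Exact distances to $x$ would give $\hat x=x$. Since $\operatorname{diam}\Gamma\le1/2$, each reading underestimates the distance to $x$ by at most $1/2$. If $\|x-z\|\le6$, each squared distance is therefore underestimated by at most $16$, and $\|\hat x-x\|\le2$.

At times $0,4,8,\dots$, compute $\hat x$ and move $z$ to it at constant velocity over four time units. This requires speed at most $2$ and restores $\|x-z\|\le6$. In between, $\|x-z\|\le18$, so $\Gamma(t)\subset B(z(t),19)$ always. The estimate $\hat\Gamma(t)=\{p_i(t):|D_i^b(t)|\le r\}$ has error at most $r$. This proves (ii).

**5) A family of blooms.** We turn to (iii), for which it is enough to consider distance sensors. Let $b=1/16$. Let $a$ be a power of two with

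$$\frac{\kappa}{2s\ell}<a\le\frac{\kappa}{s\ell}, \tag{8}$$

where $\kappa$ is a small absolute constant. In particular we require $sa\le b/4$.

The body of the bloom is $[0,b]\times[-b,0]$. All changes take place in the strip $S=[0,b]\times[0,a]$. The dyadic squares of $S$ with side $a_k=2^{-k}a$ form *generation* $k$. Put

$$\sigma_*=\frac1{320}\sqrt{\frac a{ns}},$$

and use generations $0,\dots,K$, where $a_K\le\min\{a/32,\sigma_*/16\}$.

Join the centre of each square of generation $0$ to the body by a vertical edge. For a square $Q$ of side $\sigma$, let $H(Q)$ consist of six edges of length $\sigma/4$. Two leave its centre horizontally, and four continue vertically to the centres of its four children.

Call the vertical edge that ends at the centre of $Q$ its *stem*. By induction on the generation, the edges drawn before $H(Q)$ meet the interior of $Q$ only along its stem. So all the edges form a finite plane forest of H-trees.

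Let $\eta=a_K/100$. Working outwards from the body, replace each edge by a thin triangular spike. Its base is a short segment on the side of the preceding spike, or of the body, around the point where the edge leaves it. Its tip lies on the line of the edge, less than $\eta$ beyond its end. Since the forest is finite, the spikes can be chosen within $\eta$ of their edges and disjoint except for attachment along their bases.

A spike is raised by moving that point of its base straight to the tip, with the two parts of the base following affinely. The front remains a Jordan curve. No point moves faster than the tip, and the length increases by at most twice the displacement of the tip.

The spikes joining the body to generation $0$ are always raised. The state of $H(Q)$ is a number $w_Q\in[0,1]$. Its horizontal spikes rise linearly as $w_Q$ goes from $0$ to $1/2$, and its vertical spikes as $w_Q$ goes from $1/2$ to $1$. We call $Q$ *started* if $w_Q>0$ and *grown* if $w_Q=1$. We obey two rules:

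- a square of positive generation may be started only while its parent is grown;
- $|\dot w_Q|\le1/\operatorname{side}(Q)$.

Under these rules each point of the front is moved by at most one spike at a time, with speed at most $1$. The diameter is at least $b$, and

$$\operatorname{length}\Gamma(t)\le\frac12+4\sum_{Q\text{ started}}\operatorname{side}(Q). \tag{9}$$

Fix a protocol. By causality, we may run it on a trial evolution, inspect the trajectories, and change the evolution after a chosen time without affecting anything earlier. Trial evolutions are frozen after their final time. Part 8 checks that all evolutions used have length at most $1$.

**6) A rough patch with few agents hides a change.** Let $\sigma=a_k$ with $k<K$, and let $R\subset S$ be a rectangle with both sides at least $12\sigma$. Suppose that at time $T$:

- **(H1)** all squares of generation $k$ that meet $R$ are grown, and no square of a later generation is started;
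- **(H2)** at most $|R|/(100s\sigma^2)$ agents are within distance $s\sigma$ of $R$.

We claim that an error of at least $\sigma/20$ can be forced at time $T+\sigma/2$ by growing at most one more square.

First freeze the bloom during $[T,T+\sigma/2]$. Only the agents counted in (H2) can enter $R$. Each travels at most $s\sigma/2$, so the $3\sigma$-neighbourhood of its path has area at most

$$3s\sigma^2+9\pi\sigma^2\le18s\sigma^2.$$

Together these neighbourhoods have area less than $|R|/4$. The points $z$ with $B(z,3\sigma)\subset R$ have area at least $|R|/4$. Hence some disc $B(z,3\sigma)\subset R$ is entered by no agent.

Let $Q_*$ be a square of generation $k+1$ containing $z$, with centre $z_*$. Then

$$Q_*\subset B(z_*,\sigma/2)\subset B(z_*,2\sigma)\subset B(z,3\sigma).$$

The second evolution grows $Q_*$ during $[T,T+\sigma/2]$. It changes the front and the enclosed region only inside $Q_*$.

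Let $p$ be the position of an agent during this interval in the frozen evolution. Let $y\in R$ be the point of the segment $[z_*,p]$ at distance $2\sigma$ from $z_*$. By (H1), $y$ lies in a grown square of side $\sigma$. The tip $q$ of its stem belongs to both fronts and satisfies $\|q-y\|<\sigma$. Therefore

$$\|p-q\|<\|p-z_*\|-\sigma<\operatorname{dist}(p,Q_*).$$

The nearest points of both fronts to $p$ thus lie outside $Q_*$, and the signed distances agree. By causality, the protocol gives the same estimate in both evolutions.

At the final time, the second front passes within $\eta$ of the centre of a child of $Q_*$. This centre is at distance $\sigma/8$ or more from both $\partial Q_*$ and the stem of $Q_*$. So the two fronts are at Hausdorff distance at least $\sigma/8-2\eta\ge\sigma/10$. The common estimate is wrong by at least $\sigma/20$ for one of them, which proves the claim.

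Put $\lambda=64n/a$, so that $16\lambda=1/(100s\sigma_*^2)$. Then (H2) holds whenever

$$\sigma\le\sigma_*\quad\text{and at most }16\lambda|R|\text{ agents are within }s\sigma\text{ of }R. \tag{10}$$

**7) A wave of roughness outruns the agents.** Let $\mu_1$ be the least integer $\ge4$ with $a_{\mu_1}\le\sigma_*$, and put

$$\mu_2=\lceil\log_2(32s)\rceil,\qquad \mu=\min\{\mu_1,\mu_2\}\ge4.$$

Since $a/\sigma_*=320\sqrt{nsa}\le320\sqrt n$, we have $\mu+1\le C\ell$, with $C$ independent of $\kappa$.

Let $V=16s$ and let $x_Q$ be the abscissa of the centre of $Q$. Start with all $w_Q=0$, and shift the clock so that the current time is $-3a$. For squares of generation $k\le\mu$, set

$$w_Q(t)=\min\Big\{1,\ \max\Big\{0,\ 3-\frac{|t-x_Q/V|}{a_k}\Big\}\Big\}.$$

This obeys the rate rule. If $Q$ is started and $P$ is its parent, then $|t-x_P/V|<4a_k=2a_{k-1}$, so $P$ is grown.

At any time, the started squares of generation $k$ occupy at most $6V+1\le100s$ columns of $2^k$ squares. Hence

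$$\sum_{Q\text{ started}}\operatorname{side}(Q)\le100(\mu+1)sa. \tag{11}$$

Let $\rho=Va_\mu$, so that $\rho\le sa\le b/4$. While $Vt\in[b/4,3b/4]$, the rectangle

$$Z(t)=[Vt-\rho,Vt+\rho]\times[0,a]$$

lies in $S$, and every square of generation $\mu$ that meets it is grown.

If $x_i(t)$ is the abscissa of agent $i$, then $x_i(t)-Vt$ decreases at rate at least $V/2$. So the agent spends time at most $4\rho/V$ in the moving slab $|x-Vt|\le\rho$. Average over the time window above, whose length is $b/(2V)$. At some time $T_0$ in this window, the number of agents in the slab is at most

$$8n\rho/b=\lambda|Z(T_0)|. \tag{12}$$

Stop the wave at $T_0$, keeping all the $w_Q$ at their current values.

If $\mu=\mu_1$, take $\sigma=a_\mu$ and

$$R=[VT_0-\rho/2,\,VT_0+\rho/2]\times[0,a].$$

Its sides are $16s\sigma$ and $a\ge16\sigma$. Agents within $s\sigma$ of $R$ lie in the slab, so there are at most $2\lambda|R|$ of them. Thus (H1) and (10) hold, with $\sigma\ge\min\{a/16,\sigma_*/2\}$.

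**8) Refining the patch, and conclusion.** Suppose instead that $\mu=\mu_2<\mu_1$, so that $a_\mu>\sigma_*$. We pass to finer scales while keeping the density of agents bounded.

Put $d_0=2\rho=32sa_\mu\le a$. The rectangle $Z(T_0)$ contains at least $a/(2d_0)$ disjoint open squares of side $d_0$. By (12), one of them, $W_0$, contains at most $2\lambda d_0^2$ agents.

Let $\sigma_j=8^{-j}a_\mu$. We construct times $T_j$ and nested open squares $W_j$ of side $d_j$ such that, at time $T_j$:

- all dyadic squares of side $\sigma_j$ that meet $W_j$ are grown, and no smaller square is started;
- $W_j$ contains at most $2\lambda d_0^2\,16^{-j}$ agents.

Given $W_j$, divide it into sixteen equal open squares. Choose one, $W'$, with the fewest agents at time $T_j$. Let $W_{j+1}$ be concentric with $W'$, with side

$$d_{j+1}=d_j/4-2s\sigma_j.$$

Grow, in turn, the dyadic squares of sides $\sigma_j/2$, $\sigma_j/4$ and $\sigma_j/8$ that meet $W_{j+1}$. This is complete by $T_{j+1}=T_j+\sigma_j$. Any agent in $W_{j+1}$ at time $T_{j+1}$ was in $W'$ at time $T_j$, so both properties persist.

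The squares do not collapse. Indeed, $4^{j+1}d_{j+1}=4^jd_j-2^{-j}d_0/4$, and hence

$$d_0/2\le4^jd_j\le d_0,\qquad d_j\ge16s\sigma_j. \tag{13}$$

For each of the three sides $\sigma'$ used in step $j$, at most $(2d_{j+1}/\sigma')^2$ squares are grown. The sum of the sides of all squares grown in that step is therefore at most

$$\frac{56d_{j+1}^2}{\sigma_j}\le\frac72\cdot2^{-j}\,\frac{d_0^2}{a_\mu}\le112\cdot2^{-j}sa. \tag{14}$$

Stop at the first $j$ with $\sigma:=\sigma_j\le\sigma_*$. Then $\sigma>\sigma_*/8$. Let $R$ be the closed square concentric with $W_j$ with side $3d_j/4$. By (13), its side is at least $12\sigma$, and all agents within $s\sigma$ of it lie in $W_j$. Their number is at most $8\lambda d_j^2\le16\lambda|R|$. Again (H1) and (10) hold.

In either case, Part 6 forces an error of at least

$$\frac1{20}\min\Big\{\frac a{16},\frac{\sigma_*}8\Big\}. \tag{15}$$

By (9), (11) and (14), the length of every front used, including the square grown in Part 6, is at most

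$$\tfrac12+400(\mu+1)sa+896sa+2a\le\tfrac12+C\kappa.$$

Fix $\kappa$ so that this is at most $1$. By (8) and $\ell\le n$, the error (15) is at least $c/(s\sqrt{n\ell})$.

Finally, return all $w_Q$ to zero, latest generation first, and repeat. The construction made no assumption on the positions of the agents at the start of a round, and each round lasts at least $3a$. By causality, the resulting admissible bloom forces this error at a sequence of times tending to infinity. This proves (iii). ∎

**Remark 1.** The optimal error exceeds the circumnavigation guess $\varepsilon L/(vn)$ by a factor of order $\sqrt{n/\ell}$. For a fixed ratio $v/\varepsilon\ge2$, it is of order $L/\sqrt n$. Accuracy $e\ll L$ then requires a fleet of order $(L/e)^2$, as if the agents had to cover an area, even though the front never has length above $L$.

**Remark 2.** The two fronts in Part 6 have the same nearest points to every agent. So (iii) also holds for agents that measure the bearing to the front as well as the distance. Moreover, the front used there stays within Hausdorff distance $\varepsilon L/v$ of the boundary of one fixed square. The lower bound does use fine branching, and it does not apply to fronts restricted to circles or to a fixed curvature bound.

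**Remark 3.** The logarithm has the same origin in both bounds. By (11), the wave spends length at each of about $\ell$ scales, which limits the width of its strip. By (7), the heavy teams at all scales together can be charged to the length of one front. The protocol exploits this by giving each scale only a fraction $1/m$ of the work.

## IV. CONCLUSIONS

We determined, up to absolute constants, the best worst-case accuracy with which three or more agents can track an admissible bloom when they are at least twice as fast as its front. The error is inversely proportional to the speed of the agents and to the square root of their number, with an explicit logarithmic correction. For sufficiently fast agents, contact sensors attain the same order as exact distance sensors.

The constants, especially $s_0$, are very large and have not been optimised, so the multiscale protocol establishes the attainable order and is not a field design. Practical constants, collision avoidance, noisy measurements and limited communication are left open.
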